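# Universal Mandates for Algorithmic Insurance

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** The insurer of an artificial intelligence (AI) system can make coverage conditional on the rule by which the system decides. The best rule depends on the risk measure, and providers, insurers and regulators use different ones. We ask whether one mandate can serve them all.

**Methodology/results:** A fixed threshold can miss the optimum by an arbitrarily large factor. We prove that a mandate which responds to claims need lose only a factor of two. For independent cases with known laws, bounded losses, arbitrary drift and any number of decisions, one explicit mandate has at most twice the optimal conditional value-at-risk (CVaR) at every confidence level simultaneously, up to a lower-order term. The optimum is taken over all history-dependent policies, separately at each level. The guarantee extends to every law-invariant coherent risk measure, and the expected loss is optimal to first order. The factor two cannot be improved. When the loss distribution depends on a hidden scenario, the best factor equals the number of available decisions. Under arbitrary dependence with audited outcomes, it is two for binary decisions and tends to four as their number grows.

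**Managerial implications:** The parties can agree on how an insured classifier is operated without agreeing on a risk measure. Their contract should specify how the threshold responds to losses.

## 1. Introduction

The conduct of an algorithm can be written into an insurance contract. Bertsimas and Orfanoudaki (2021) build a theory of algorithmic insurance on this observation. They find the classification threshold that minimizes the CVaR of liability at a given confidence level, and they make it a condition of coverage.

Their results also expose a difficulty. The threshold moves with the confidence level, sometimes non-monotonically, and it is far from the threshold that minimizes expected loss. In their screening study, the mandate gives insurance negative value for a firm that minimizes expected loss. They conclude that contracts need threshold flexibility. How much flexibility can achieve is left open.

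The conflict cannot be avoided by computing one rule for each party, because a deployed system makes only one decision per case. We therefore look for a single way of operating it whose total loss is nearly optimal under every risk measure. We call such a mandate *universal*, and we determine how well it can perform.

### 1.1. Organization and Summary of Contributions

- We bound the CVaR of every history-dependent policy from below by a quantity computed from one-period premiums (Theorem 1). The bound holds at all confidence levels and under arbitrary drift.
- We construct a mandate that is within a factor of two of this bound at every level (Theorem 2). It acts with the risk aversion at which the premium for the whole term matches the largest deficit so far.
- We treat hidden scenarios, which generate the common shocks of the original model (Theorem 3). For stationary cases, the mandate needs no ROC curve, severity distribution or list of scenarios.
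- We prove matching lower bounds (Theorem 4) and extend the analysis to dependent cases and retraining (Theorem 5 and Proposition 2).

The table gives the best possible factor when each case admits $m\ge2$ decisions.

| Cases | Feedback to the mandate | $m=2$ | General $m$ |
|---|---|---|---|
| Independent, known laws | Its own losses | 2 | 2 |
| Independent given a scenario known only to the competitor | Its own losses | 2 | $m$ |
| Arbitrary known joint law | All outcomes | 2 | At most $\min\{m,4\}$, with limit 4 |

Section 2 describes the setting. Sections 3 and 4 construct the mandates, and Section 5 gives the lower bounds. Section 6 contains the extensions, Section 7 an illustration and Section 8 a discussion. Proofs are in the Electronic Companion.

## 2. Problem Setting

### 2.1. Literature Review

Bertsimas and Orfanoudaki (2021) optimize a fixed threshold at one confidence level, using expected error counts within each scenario. Bonesini et al. (2026) study a one-period game between an AI user and an insurer with given convex risk measures. We use realized losses and do not fix the risk measure.

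In risk-averse control, a CVaR-optimal policy depends on both the accumulated loss and the level (Bäuerle and Ott 2011). Exponential utility gives tractable upper bounds (Ahmadi-Javid 2012, Hau et al. 2023). The closest work considers several risk levels. Marthe et al. (2025) compute the optimal exponential-utility policies for all parameters and select one for each objective. Liu et al. (2026) train a policy that takes the level as an input. Both approaches give a different loss distribution for each level. Bäuerle et al. (2024) study stability of the optimal policy under small changes of the parameter, and Borkar (2023) adds a risk-sensitive constraint. We know of no earlier result that determines how close one loss distribution can come to the adaptive optimum at every level.

The question is related to all-norm approximation in scheduling (Azar et al. 2004) and to approximate stochastic dominance for online algorithms (Angelopoulos et al. 2020). Christianson et al. (2024) study competitive ratios at a single CVaR level, where the risk comes from the algorithm's own randomization.

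Several of our tools are borrowed. The break-even principle of Section 3.2 comes from ski rental with several options (Irani et al. 2003). Its analysis uses a discrete form of the martingales of Azéma and Yor (1979). The voting rule is the weighted majority algorithm of Littlestone and Warmuth (1994). The constant four and the recurrence that proves it sharp come from online bidding (Chrobak and Kenyon-Mathieu 2006). Theorem 1 is in the spirit of Hayashi's (2009) result that adaptivity does not improve error exponents in discriminating two classical channels.

### 2.2. Market Structure

A provider handles $N$ cases during the contract term. Case $t$ has features $\xi_t$, and decision $d\in\{1,\dots,m\}$ would cause a loss $\ell_t(d)\in[0,L]$. The bound $L$ plays the role of a per-occurrence limit. Binary classification has $m=2$, and referral to a human reviewer adds a third decision.

A *rule* maps features to decisions. The class $\mathcal A$ of permitted rules consists of all rules or, when $m=2$, of all thresholds on a score. Section 3 holds for any class. A *policy* $\pi$ chooses a rule $a_t$ from the past, possibly with an independent random seed. It incurs
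$$X_t=\ell_t(a_t(\xi_t)),\qquad S^\pi=\sum_{t=1}^N X_t .$$
The *mandate* is the policy written into the contract, and $S$ denotes its total loss. Competing policies may observe all past features and all past values $\ell_s(d)$.

### 2.3. Contract Scope and Assumptions

Features and losses take finitely many values. Decisions do not affect later cases, except in Section 6.2. A mandate observes each loss before the next decision, and the insurer can enforce it.

For $\beta\in[0,1)$, let
$$\mathrm{CVaR}_\beta(Z)=\frac1{1-\beta}\int_\beta^1\mathrm{VaR}_u(Z)\,du=\min_\nu\Big\{\nu+\frac{\mathbb E(Z-\nu)^+}{1-\beta}\Big\},$$
where $\mathrm{VaR}_u$ is the $u$-quantile (Rockafellar and Uryasev 2002). Write $\mathrm{OPT}_\beta=\inf_\pi\mathrm{CVaR}_\beta(S^\pi)$.

**Definition 1 (Universality).** A mandate is *$(c,A)$-universal* if
$$\mathrm{CVaR}_\beta(S)\le c\,\mathrm{OPT}_\beta+AL\qquad\text{for every }\beta\in[0,1).$$
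The *price of universality* of a class of instances is the infimum of those $c$ for which, with one constant $A$, every instance in the class has a $(c,A)$-universal mandate.

In particular, $A$ cannot depend on the horizon, the confidence level or the loss distributions.

**Lemma 1 (From CVaR to All Risk Measures).** *Suppose $\mathrm{CVaR}_\beta(S)\le c\,\mathrm{CVaR}_\beta(S')+AL$ for all $\beta$, where $c>0$.*

1. *For every increasing convex $f$, $\mathbb Ef(S)\le\mathbb Ef(cS'+AL)$.*
2. *For every law-invariant coherent risk measure $\mathcal R$ with the Fatou property, $\mathcal R(S)\le c\,\mathcal R(S')+AL$.*
3. *If the hypothesis holds conditionally on each scenario, it holds unconditionally under every prior on scenarios.*

The cost of risk in Bertsimas and Orfanoudaki (2021) is expected loss plus a multiple of CVaR. After normalization, it is covered by part 2.

## 3. A Universal Mandate for Known Loss Distributions

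In this section the pairs $(\xi_t,\ell_t)$ are independent with known laws. The laws may change arbitrarily with $t$, which allows any predictable drift.

### 3.1. A Benchmark for All Adaptive Policies

The exponential premium of rule $a$ for case $t$, at risk aversion $\theta$, is
$$\Pi_{t,a}(\theta)=\frac1\theta\log\mathbb E\,e^{\theta\ell_t(a(\xi_t))}.$$
We take the expected loss at $\theta=0$ and the largest possible loss at $\theta=\infty$. Put $\Pi_t=\min_a\Pi_{t,a}$. The *premium curve* $\Pi=\sum_t\Pi_t$ is continuous and nondecreasing on $[0,\infty]$.

The function $\Lambda_t(\theta)=\theta\,\Pi_t(\theta)$ is a minimum of convex functions and need not be convex. Let $G_t$ be its greatest convex minorant on $[0,\infty)$, and set $G=\sum_tG_t$. Define
$$B(r)=\inf_{\theta>0}\frac{G(\theta)+r}{\theta},\qquad b_\beta=B\Big(1+\log\frac1{1-\beta}\Big).$$

**Theorem 1 (Lower Bound on Adaptive Tail Risk).** *For every policy $\pi$ and every $\beta\in[0,1)$,*
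$$\mathrm{CVaR}_\beta(S^\pi)\ge b_\beta-13\sqrt{L\,b_\beta}.$$
*Consequently $b_\beta\le\big(\sqrt{\mathrm{OPT}_\beta}+13\sqrt L\big)^2$.*

Exponential moments ordinarily give upper bounds on CVaR, whereas Theorem 1 gives a lower bound. A single exponential tilt does not prove it, because an adaptive policy can keep its loss from concentrating under that tilt. We tilt each rule differently, so that the likelihood ratio is controlled whichever rule is chosen.

### 3.2. The Deficit Mandate

Let $\vartheta(y)$ be the largest $\theta\in[0,\infty]$ with $\Pi(\theta)\le y$. Set $\vartheta(y)=0$ if $y<\Pi(0)$.

**Deficit mandate.** Start with $Z_0=M_0=0$. For each case $t$:

1. Set $\theta_t=\vartheta(M_{t-1}+L)$.
2. Use a rule that minimizes $\Pi_{t,a}(\theta_t)$.
3. Update $Z_t=Z_{t-1}+X_t-\Pi_t(\theta_t)$ and $M_t=\max\{M_{t-1},Z_t\}$.

Here $Z_t$ is the excess of losses over notional premiums, and $M_t$ is its record value. The mandate is deterministic and has no tuning parameter.

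**Theorem 2 (Factor Two at Every Level).** *For every $\beta\in[0,1)$, the deficit mandate satisfies*
$$\mathrm{CVaR}_\beta(S)\le2b_\beta+L\le2\big(\sqrt{\mathrm{OPT}_\beta}+13\sqrt L\big)^2+L .$$
*It is therefore $(2+2\eta,\,700/\eta)$-universal for every $\eta\in(0,1]$. Its expected loss satisfies*
$$\mathbb ES\le b_0+L\le\big(\sqrt{\mathrm{OPT}_0}+13\sqrt L\big)^2+L .$$

The total loss is the final deficit plus the notional premiums. Step 1 ensures that the premiums exceed the minimal expected loss only to the extent that the record deficit does, up to $L$. The proof shows that the tail risk of each part is at most the benchmark, again up to $L$. The last inequality shows that a firm concerned only with expected loss gives up nothing to first order.

**Remark 1 (Threshold Form).** Suppose the probability $P(\gamma)$ of a positive label increases with the score $\gamma$. Let the losses $K_{\rm FP}$ and $K_{\rm FN}$ from the two errors be independent of the score given the label. Comparing the two decisions shows that step 2 flags a case when
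$$P(\gamma)\ge\frac{\mathbb Ee^{\theta_tK_{\rm FP}}-1}{(\mathbb Ee^{\theta_tK_{\rm FP}}-1)+(\mathbb Ee^{\theta_tK_{\rm FN}}-1)}.\tag{1}$$
This is the cost-share condition of Bertsimas and Orfanoudaki (2021), with costs adjusted for claims experience.

## 4. Universal Mandates under Scenario Uncertainty

Now let one of $J$ scenarios hold throughout the term. A scenario may determine severities, prevalence, classifier quality and drift. Cases are independent given the scenario. The mandate does not know which scenario holds, while its competitor does. A superscript $j$ refers to scenario $j$, and universality is required in every scenario.

An *expert* $e$ proposes a mixture of rules in each period. Write $e_t(d)$ for the probability that this mixture assigns to decision $d$ on case $t$.

**Voting mandate.** Fix $\eta\in(0,1]$ and positive initial weights $w_e$ with sum at most one. For each case $t$:

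1. Take a decision $d_t$ that maximizes $\sum_ew_e\,e_t(d)$.
2. Multiply each $w_e$ by $\exp\{-\eta\,e_t(d_t)X_t/L\}$.

The update never uses the loss of a decision that was not taken. If all rules are thresholds, the vote is itself a threshold, namely their weighted median.

**Theorem 3 (Hidden Scenarios).**

1. *There are experts and initial weights such that, for every $j$ and $\beta$,*
$$\mathrm{CVaR}^j_\beta(S)\le m(1+\eta)^3\,\mathrm{OPT}^j_\beta+\frac{2m}{\eta}\Big(700+\log\frac{2J}{\eta^2}\Big)L .$$
2. *Suppose cases are identically distributed within each scenario. Use the fixed rules in $\mathcal A$ as experts, with equal weights. Then the same bound holds with $|\mathcal A|$ in place of $J$, for every possible distribution of the cases.*

Weighted majority competes only with its experts. The additional fact needed here is that experts who never adapt already match every adaptive policy, up to the error in Theorem 1. Mixtures of two rules attain the convex minorants $G_t$, so this remains true under drift.

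By Lemma 1, the guarantee holds under every prior. The parties may therefore disagree about both the risk measure and the likelihood of the scenarios.

## 5. The Cost of Universality

Consider identical, independent cases that are positive with probability $p$. A false positive costs $\varepsilon\le1/2$, a false negative costs $L=1$, and $0<p\le\varepsilon^2$. Clearing every case minimizes expected loss. Flagging every case minimizes the worst loss.

**Proposition 1 (Fixed Mandates).** *In this instance, every mandate that ignores past outcomes has a level $\beta$ at which*
$$\mathrm{CVaR}_\beta(S)\ge\max\Big\{\frac{\mathrm{OPT}_\beta}{4\varepsilon},\ \frac{\varepsilon N}{4}\Big\}.$$

Thus fixed thresholds have no finite universal factor, even when they are randomized or follow a calendar. Taking $N=1$ shows that the additive term in Definition 1 is needed.

**Theorem 4 (The Price of Universality).** *Let $m\ge2$.*

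1. *For independent cases with known laws, the price of universality is exactly $2$. The lower bound holds for the binary instances above, even for randomized mandates that observe every label.*
2. *With $J\ge m$ hidden scenarios and mandates that observe only features and their own losses, the price is exactly $m$. The lower bound holds for identically distributed cases.*

The first bound reflects a rent-or-buy dilemma. To be competitive at moderate levels, a mandate must keep clearing cases until its claims are comparable to the cost of flagging all of them. If those claims arrive early, it pays both amounts.

For binary classification, ignorance of the scenario does not raise the worst-case factor. With three or more decisions it does.

## 6. Framework Extensions

Write $S\le_{\rm st}S'$ if $\mathbb P(S>x)\le\mathbb P(S'>x)$ for all $x$. The guarantees in this section use this stronger order. They therefore also cover value-at-risk and payments subject to an aggregate limit.

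### 6.1. Dependent Cases

Let the sequence $(\xi_t,\ell_t)$ have any known joint law, allowing litigation waves and correlated failures. Suppose an audit reveals the whole vector $\ell_t$ after each case. The mandate and its competitors then have the same information.

**Theorem 5 (Arbitrary Dependence).**

1. *One mandate satisfies $S\le_{\rm st}4S^\pi+3L$ for every policy $\pi$.*
2. *For each $\eta\in(0,1]$, one mandate satisfies, for every $\pi$,*
$$S\le_{\rm st}m(1+\eta)^2(S^\pi+L)+\frac{2mL}{\eta}\log\frac2{\eta^2}.$$
3. *The price of universality is $2$ for $m=2$ and tends to $4$ as $m\to\infty$.*

Independence is therefore essential to Theorem 2 when there are many decisions.

### 6.2. Retraining and Renewal

Suppose model quality is the state of a finite, time-homogeneous Markov decision process whose transitions depend on the decisions. Losses per period lie in $[0,L]$. In every state, a retraining action takes one period, costs at most $L$ and restores the initial state.

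**Proposition 2 (Renewal).** *One mandate satisfies $S\le_{\rm st}4S^\pi+6L$ for every policy $\pi$.*

## 7. Illustration

We take three inputs from the diagnostic mammography setting of Bertsimas and Orfanoudaki (2021). A false positive costs \$2,516. A missed cancer leads to a paid claim with probability 2%. That claim costs \$500,000, which we use as $L$. We omit their scenario multipliers and false-positive claims. Equation (1) gives the following cutoffs.

| $\theta L$ | 0 | 1 | 2 | 4 |
|---|---|---|---|---|
| Cancer probability above which a case is flagged | 20.1% | 12.8% | 7.3% | 1.9% |

The deficit mandate starts in the first column. It moves right only when the record deficit comes within one claim of the expected loss for the term. The voting mandate moves in both directions, and one paid claim carries the weight of about 199 unnecessary work-ups.

These figures only show how the mandates operate. The annual tail risk in that study is about $20L$, where our additive constants dominate. The comparison with the adaptive optimum is informative for much larger portfolios.

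## 8. Discussion

### 8.1. Managerial Implications

A contract that fixes a threshold favors one attitude to risk. A contract that ties the threshold to losses can limit the disadvantage to every party at once. The deficit mandate can be audited from a premium table and one running account.

The results also show where actuarial knowledge matters. For a stationary binary classifier, no loss model is needed to reach the best worst-case factor. For a system with $m$ possible outputs, knowing the scenario improves that factor from $m$ to two.

### 8.2. Limitations and Future Research Directions

We assume that losses are observed promptly, although liability claims may take years to emerge. We also assume enforcement and leave moral hazard aside. The guarantees concern one total loss, and its division between provider and insurer is a separate problem.

Two mathematical questions remain. We do not know whether the square-root term in Theorem 2 can be removed. We have also not determined the exact price under arbitrary dependence for finite $m\ge3$.

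### 8.3. Conclusions

One claims-dependent mandate can be nearly optimal for all law-invariant coherent risk measures together. For binary classification, the best possible factor is two in each of the three information settings of Section 1.1. For independent cases with known laws, it is two for any number of decisions.

## References

Ahmadi-Javid A (2012) Entropic value-at-risk: A new coherent risk measure. *J. Optim. Theory Appl.* 155.

Angelopoulos S, Renault MP, Schweitzer P (2020) Stochastic dominance and the bijective ratio of online algorithms. *Algorithmica* 82.

Azar Y, Epstein L, Richter Y, Woeginger GJ (2004) All-norm approximation algorithms. *J. Algorithms* 52.

Azéma J, Yor M (1979) Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*.

Bäuerle N, Ott J (2011) Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.* 74.

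Bäuerle N, Pitera M, Stettner Ł (2024) Blackwell optimality and policy stability for long-run risk-sensitive stochastic control. *SIAM J. Control Optim.* 62.

Bertsimas D, Orfanoudaki A (2021) Algorithmic insurance. arXiv:2106.00839, revised version.

Bonesini O, Doldi A, Ongarato B (2026) Managing AI risk: An insurance perspective. arXiv:2612.17089.

Borkar VS (2023) Risk-sensitive control, single controller games and linear programming. arXiv:2310.17277.

Christianson N, Sun B, Low S, Wierman A (2024) Risk-sensitive online algorithms. arXiv:2405.09859.

Chrobak M, Kenyon-Mathieu C (2006) Competitiveness via doubling. *SIGACT News* 37.

Hau JL, Petrik M, Ghavamzadeh M (2023) Entropic risk optimization in discounted MDPs. *Proc. AISTATS*.

Hayashi M (2009) Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inform. Theory* 55.

Irani S, Shukla S, Gupta R (2003) Online strategies for dynamic power management in systems with multiple power-saving states. *ACM Trans. Embedded Comput. Systems* 2.

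Kusuoka S (2001) On law invariant coherent risk measures. *Adv. Math. Econom.* 3.

Littlestone N, Warmuth MK (1994) The weighted majority algorithm. *Inform. Comput.* 108.

Liu Z, Wu F, Summa B, Zheng Z (2026) Risk-conditioned fine-tuning of large language models. arXiv:2609.08064.

Marthe A, Bounan S, Garivier A, Vernade C (2025) Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Rockafellar RT, Uryasev S (2002) Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26.

---

# Electronic Companion

Section EC.1 collects the supporting lemmas, and Section EC.2 proves the results of the main text. We rescale losses so that $L=1$ and write $\rho=\log\frac1{1-\beta}$.

## EC.1. Supplementary Structural Results

Jensen's inequality, applied to the quantile form of CVaR, gives the standard bound
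$$\mathrm{CVaR}_\beta(Z)\le\frac{\log\mathbb Ee^{\theta Z}+\rho}{\theta},\qquad\theta>0.\tag{EC.1}$$
For $X\in[0,1]$ we have $\theta\,\mathbb EX\le\log\mathbb Ee^{\theta X}\le(e^\theta-1)\mathbb EX$. Hence
$$\theta\,\Pi(0)\le G(\theta)\le(e^\theta-1)\,\Pi(0).\tag{EC.2}$$
It follows that $B(0)=\Pi(0)$, which is the minimal expected loss. The function $B$ is nondecreasing and concave, being an infimum of increasing affine functions.

**Lemma EC.1 (Tilting One Case).** *Let $X$ take finitely many values in $[0,1]$. Suppose $\Lambda(\theta):=\log\mathbb Ee^{\theta X}\ge\theta y-r$ for all $\theta\ge0$, where $y,r\ge0$. For each $\kappa>0$ there is $g=g(X)\ge0$ with*
$$\mathbb Eg=1,\qquad\mathbb Eg^{1+\kappa}\le e^{\kappa r},\qquad\mathbb E[gX]\ge y-\kappa\big(r+\sqrt{2ry}\big).$$

*Proof.* If $r=0$, then $\mathbb EX=\Lambda'(0)\ge y$, and $g=1$ works. Let $r>0$. Put $g_\theta=e^{\theta X-\Lambda(\theta)}$ and
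$$\varphi(\theta)=\log\mathbb Eg_\theta^{1+\kappa}=\Lambda((1+\kappa)\theta)-(1+\kappa)\Lambda(\theta).$$
This function is continuous and vanishes at zero.

Suppose $\varphi<\kappa r$ everywhere. Take $g=\lim_{\theta\to\infty}g_\theta$, which conditions on the largest value of $X$. That value is $\lim_{\theta\to\infty}\Lambda(\theta)/\theta\ge y$, so all three conclusions hold.

Otherwise choose $\theta>0$ with $\varphi(\theta)=\kappa r$, and take $g=g_\theta$. We must bound the shortfall $s=y-\Lambda'(\theta)$, which we may assume positive. Put
$$h=\kappa\theta,\qquad V=\Lambda''(\theta),\qquad D=\theta\Lambda'(\theta)-\Lambda(\theta)\ge0.$$
The choice of $\theta$ gives $\Lambda(\theta+h)-\Lambda(\theta)=\kappa(\Lambda(\theta)+r)\ge hy$. Therefore
$$hs\le\Lambda(\theta+h)-\Lambda(\theta)-h\Lambda'(\theta)=\kappa(r-D).\tag{EC.3}$$
In particular $D\le r$. If $h\ge1$, then (EC.3) gives $s\le\kappa r$, as required.

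Suppose $h<1$. The middle expression in (EC.3) equals $\log\mathbb E[g\,e^{h(X-\Lambda'(\theta))}]$. It is at most $h^2V$, because $e^x\le1+x+x^2$ for $|x|\le1$. Thus $s\le\kappa\theta V$.

A variable in $[0,1]$ has third central moment at most its variance in absolute value. Hence $|\Lambda'''|\le\Lambda''$, and $\Lambda''(u)\ge Ve^{u-\theta}$ for $u\le\theta$. This yields
$$r\ge D=\int_0^\theta u\Lambda''(u)\,du\ge V(\theta-1+e^{-\theta})\ge\frac{V\theta^2}{2+\theta},$$
where the last step uses $e^{-\theta}\ge(2-\theta)/(2+\theta)$. So $(\theta V)^2\le2rV+r\theta V$, which implies $\theta V\le r+\sqrt{2rV}$. Finally, $V\le\mathbb E[gX^2]\le\Lambda'(\theta)<y$. ∎

**Lemma EC.2 (Voting; after Littlestone and Warmuth 1994).** *Let $\bar S_e=\sum_t\sum_de_t(d)\ell_t(d)$, and let $w_e$ be the initial weight of $e$. On every sequence of cases, the voting mandate satisfies*
$$S\le m(1+\eta)\Big(\bar S_e+\frac1\eta\log\frac1{w_e}\Big).$$

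*Proof.* The chosen decision receives at least a share $1/m$ of the current weight. Since $e^{-\eta x}\le1-(1-e^{-\eta})x$ on $[0,1]$, period $t$ multiplies the total weight by at most $\exp\{-(1-e^{-\eta})X_t/m\}$. The final weight of $e$ is at least $w_ee^{-\eta\bar S_e}$, because losses are nonnegative. Thus
$$w_ee^{-\eta\bar S_e}\le\exp\{-(1-e^{-\eta})S/m\}.$$
Take logarithms and use $1-e^{-\eta}\ge\eta/(1+\eta)$. ∎

**Lemma EC.3 (Comparison on a Grid).** *Let $v_k$ and $f(k)$, $k\ge0$, increase to infinity. Suppose $\mathbb P(S>f(k))\le\mathbb P(S'>v_k)$ for all $k$. Then $S\le_{\rm st}f(K)$, where $K=\min\{k:S'\le v_k\}$.*

*Proof.* If $f(k)\le x<f(k+1)$, then $\mathbb P(S>x)\le\mathbb P(K>k)=\mathbb P(f(K)>x)$. If $x<f(0)$, then $\mathbb P(f(K)>x)=1$. ∎

## EC.2. Proofs

### EC.2.1. Proof of Lemma 1

The quantile form of CVaR gives
$$\mathbb E(Z-\nu)^+=\sup_\beta\,(1-\beta)\big(\mathrm{CVaR}_\beta(Z)-\nu\big).$$
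Together with the minimization form, this shows that the hypothesis is equivalent to
$$\mathbb E(S-\nu)^+\le\mathbb E(cS'+A-\nu)^+\quad\text{for all }\nu .$$
These inequalities can be averaged over scenarios, which proves part 3. On a finite set, an increasing convex function agrees with a constant plus a nonnegative combination of functions $(x-\nu)^+$. This proves part 1. By Kusuoka (2001), each measure in part 2, defined on bounded variables on an atomless space, is a supremum of mixtures of CVaRs. Part 2 follows. ∎

### EC.2.2. Proof of Theorem 1

Put $R=1+\rho$ and $b=B(R)$. Both claims are trivial if $b\le169$, so assume $b>169$.

*Step 1: Lowering the level.* Let $q=\max\{R,\sqrt{bR}\}$. We claim that
$$b-B(0)\le2bR/q.\tag{EC.4}$$
If $R\ge b$, the right side is $2b$. If $R<b$, take $\theta=\sqrt{R/b}<1$. Then (EC.2) and $e^\theta-1\le\theta+\theta^2$ give
$$b\le(1+\theta)B(0)+R/\theta\le B(0)+2\sqrt{bR},$$
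which is (EC.4).

Set $\kappa=\sqrt b/q$ and $v=2/\kappa+2$. Since $q\ge\sqrt b$,
$$2bv/q=4\sqrt b+4b/q\le8\sqrt b.$$
If $v\ge R$, then $\mathrm{CVaR}_\beta(S^\pi)\ge\mathbb ES^\pi\ge B(0)\ge b-8\sqrt b$, and the first claim holds. Otherwise put $r=R-v>0$ and $y=B(r)$. Concavity and (EC.4) give
$$b\ge y\ge b-\frac vR\big(b-B(0)\big)\ge b-8\sqrt b.$$

*Step 2: Dividing the bound among cases.* Extend each $G_t$ by zero to negative arguments. The extension is finite and convex, because $G_t\ge0$ and $G_t(0)=0$. The line $\theta y-r$ lies below $G$ on all of $\mathbb R$, so the convex conjugate satisfies $G^*(y)\le r$.

The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar 1970, Theorem 16.4). Hence there are numbers $y_t$ and $r_t=G_t^*(y_t)$ with
$$\sum_ty_t=y,\qquad\sum_tr_t\le r,\qquad G_t(\theta)\ge\theta y_t-r_t\quad(\theta\in\mathbb R).$$
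Taking $\theta=0$ gives $r_t\ge0$, and letting $\theta\to-\infty$ gives $y_t\ge0$.

*Step 3: Changing the measure.* For every rule $a$, the loss on case $t$ satisfies the hypothesis of Lemma EC.1 with $(y_t,r_t)$. Let $g_{t,a}$ be the resulting density. Define a probability measure $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=W:=\prod_tg_{t,a_t}(X_t).$$
The rule $a_t$ is determined by the seed and the past, and case $t$ is independent of both. Successive conditioning therefore gives $\mathbb EW=1$ and $\mathbb E_{\mathbb Q}W^\kappa\le e^{\kappa r}$. By Markov's inequality,
$$\mathbb Q(\log W>r+2/\kappa)\le e^{-2}.\tag{EC.5}$$

Under $\mathbb Q$, the conditional mean of $X_t$ is at least the constant $y_t-\kappa(r_t+\sqrt{2r_ty_t})$. By the Cauchy–Schwarz inequality, these constants sum to at least
$$\mu:=y-\kappa\big(r+\sqrt{2ry}\big)\ge y-(1+\sqrt2)\kappa q\ge b-11\sqrt b>0.$$
For $u>0$ and $x\in[0,1]$ we have $e^{-ux}\le1-(1-e^{-u})x$. Successive conditioning gives
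$$\mathbb E_{\mathbb Q}e^{-uS^\pi}\le e^{-(1-e^{-u})\mu}\le e^{-(u-u^2/2)\mu}.$$
With $u=2/\sqrt b$ and $\mu\le b$, Markov's inequality yields
$$\mathbb Q\big(S^\pi\le\mu-2\sqrt b\big)\le e^{-4+2\mu/b}\le e^{-2}.\tag{EC.6}$$

Outside the events in (EC.5) and (EC.6), we have $S^\pi>b-13\sqrt b$ and $W\le e^{r+2/\kappa}$. Thus
$$\mathbb P\big(S^\pi>b-13\sqrt b\big)\ge(1-2e^{-2})\,e^{-r-2/\kappa}>e^{-r-2/\kappa-1}=1-\beta .$$
This proves the first claim. The second follows from $(\sqrt b-13)^2\le b-13\sqrt b\le\mathrm{OPT}_\beta$. ∎

### EC.2.3. Proof of Theorem 2

*Step 1: The loss is controlled by the record deficit.* Put $U=\max\{M_N,\Pi(0)\}$. The sequence $\theta_t$ is nondecreasing, so
$$\sum_t\Pi_t(\theta_t)\le\Pi(\theta_N)\le\max\{\Pi(0),M_{N-1}+1\}\le U+1.$$
Hence $S=Z_N+\sum_t\Pi_t(\theta_t)\le2U+1$. The conditional mean of $X_t$ is at most $\Pi_t(\theta_t)$, so also $\mathbb ES\le\mathbb EU+1$.

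*Step 2: The tail of the record deficit.* Let $H(y)=\int_0^y\vartheta(u)\,du\in[0,\infty]$. We show that
$$\mathbb P(M_N\ge y)\le e^{-H(y)},\qquad y>0.\tag{EC.7}$$
If $\theta_t=\infty$, then $X_s\le\Pi_s(\infty)$ for all $s\ge t$, and the record never increases again. Define
$$\mathcal E_t=\exp\Big\{\sum_{s\le t:\ \theta_s<\infty}\theta_s(Z_s-Z_{s-1})\Big\}.$$
By the definition of the premium, $\mathcal E_t$ is a nonnegative martingale with mean one.

Let $D_t=M_t-Z_t\ge0$ and $\theta_0=0$. The record grows by at most one per case, so $\vartheta\le\theta_t$ on $[M_{t-1},M_t]$. Whenever $\theta_t$ is finite,
$$\begin{aligned}\theta_t(Z_t-Z_{t-1})&=\theta_t(M_t-M_{t-1})-\theta_tD_t+\theta_tD_{t-1}\\&\ge H(M_t)-H(M_{t-1})-\theta_tD_t+\theta_{t-1}D_{t-1}.\end{aligned}$$
Summing gives $\log\mathcal E_t\ge H(M_t)-\theta_tD_t$.

At the first time with $M_t\ge y$, the record has just increased. Therefore $\theta_t<\infty$ and $D_t=0$, so $\mathcal E_t\ge e^{H(y)}$. The maximal inequality for nonnegative martingales proves (EC.7).

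*Step 3: Comparison with the benchmark.* Every point $(u,z)\in[0,y]\times[0,\theta]$ satisfies $z\le\vartheta(u)$ or $u<\Pi(z)$. Comparing areas gives
$$\theta y\le H(y)+\sum_t\int_0^\theta\Pi_t(z)\,dz.$$
Since $\Pi_t$ is nondecreasing, the function $\theta\mapsto\int_0^\theta\Pi_t(z)\,dz$ is convex and at most $\theta\,\Pi_t(\theta)=\Lambda_t(\theta)$. It is therefore at most $G_t(\theta)$. Thus $H(y)\ge\theta y-G(\theta)$, and
$$\mathbb P(U\ge y)\le e^{G(\theta)-\theta y}$$
for $y>\Pi(0)$. For $y\le\Pi(0)$ the same inequality holds, because its right side is at least one by (EC.2).

Consequently $U\le_{\rm st}(G(\theta)+E)/\theta$, where $E$ is a standard exponential variable. Since $\mathrm{CVaR}_\beta(E)=1+\rho$, taking the infimum over $\theta$ gives $\mathrm{CVaR}_\beta(U)\le b_\beta$. Step 1 and Theorem 1 now give both displayed bounds. The universality constants follow from
$$(\sqrt x+13)^2\le(1+\eta)x+338/\eta,\qquad 0<\eta\le1.\tag{EC.8}$$
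∎

### EC.2.4. Proof of Theorem 3

*Part 1.* Consider experts whose mixture of rules in each period is fixed in advance. They form a compact set. Put
$$F_j(\beta)=\min_e\mathrm{CVaR}^j_\beta(\bar S_e).$$
We first show that $F_j(\beta)\le b^j_\beta$. Fix $j$ and $\theta>0$. In one dimension the convex minorant is
$$G_t(\theta)=\inf\big\{\alpha\Lambda_t(\theta')+(1-\alpha)\Lambda_t(\theta''):\ \alpha\in[0,1],\ \theta',\theta''\ge0,\ \alpha\theta'+(1-\alpha)\theta''=\theta\big\}.$$
Given such a decomposition, let $X'$ and $X''$ be the losses of rules that are optimal at $\theta'$ and $\theta''$. Mix these rules with weights $\alpha\theta'/\theta$ and $(1-\alpha)\theta''/\theta$. By Hölder's inequality, the averaged loss $\bar X$ satisfies
$$\log\mathbb Ee^{\theta\bar X}=\log\mathbb Ee^{\alpha\theta'X'+(1-\alpha)\theta''X''}\le\alpha\Lambda_t(\theta')+(1-\alpha)\Lambda_t(\theta'').$$
Independence and (EC.1) give $F_j(\beta)\le(G(\theta)+\rho)/\theta$ for every $\theta$. Hence $F_j(\beta)\le b_\beta^j$.

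Define $\mathrm{CVaR}_1$ as the largest possible value. As the sample space is finite, $F_j$ is continuous and nondecreasing on $[0,1]$. For each integer $k$ with $F_j(0)\le k\le N$, take the largest level at which $F_j\le k$. Let $e_{j,k}$ be an optimal expert at that level, and give it weight
$$J^{-1}(1-e^{-\eta^2})e^{-\eta^2k}\ge\frac{\eta^2}{2J}e^{-\eta^2k}.$$
These weights sum to at most one.

Fix $j$ and $\beta$, and take $k=\lceil F_j(\beta)\rceil$. Monotonicity in the level gives $\mathrm{CVaR}^j_\beta(\bar S_{e_{j,k}})\le k$. By Lemma EC.2,
$$\mathrm{CVaR}^j_\beta(S)\le m(1+\eta)^2k+\frac{2m}\eta\log\frac{2J}{\eta^2}.$$
Theorem 1 and (EC.8) give $k\le(1+\eta)\mathrm{OPT}^j_\beta+339/\eta$. Substitution proves part 1.

*Part 2.* Fix the scenario, and let $x$ be the least CVaR of a fixed rule. By (EC.1), $\theta x-\rho\le N\Lambda_1(\theta)$ for all $\theta\ge0$. The left side is affine, so it is also at most $NG_1(\theta)=G(\theta)$. Hence $x\le b_\beta$. Apply Lemma EC.2 with $w_e=1/|\mathcal A|$, followed by Theorem 1 and (EC.8). ∎

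### EC.2.5. Proof of Proposition 1

Let $T$ be the number of cleared cases. The decisions are independent of the labels.

If $\mathbb ET\ge N/2$, then $S\ge N/2$ with positive probability. For $\beta$ close to one we get $\mathrm{CVaR}_\beta(S)\ge N/2$, while $\mathrm{OPT}_\beta\le\varepsilon N$.

If $\mathbb ET<N/2$, then $\mathbb ES\ge\varepsilon(1-p)N/2\ge\varepsilon N/4$, while $\mathrm{OPT}_0\le pN\le\varepsilon^2N$. ∎

### EC.2.6. Proof of Theorem 4

The upper bounds are Theorems 2 and 3. For the lower bounds, suppose that $(c,A)$-universal mandates exist for every $N$. We may assume $c\ge1$. Write $\lambda=\log(1/p)$.

*Part 1.* Use the instance of Section 5, duplicating a decision if $m>2$. Comparison with always clearing, through Lemma 1, gives
$$\mathbb Ee^{(\lambda/c)S}\le e^{\lambda A/c}(1-p+pe^\lambda)^N\le e^{\lambda A/c}\,2^N.$$
Comparison with always flagging, as $\beta\to1$, gives $S\le c\varepsilon N+A$ almost surely.

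Let $\theta=\lambda/(1-\varepsilon)$, which exceeds $\lambda/c$. Given the past, clearing has $\mathbb Ee^{\theta X_t}\ge pe^\theta=e^{\varepsilon\theta}$. Flagging has $\mathbb Ee^{\theta X_t}\ge(1-p)e^{\varepsilon\theta}$. Therefore
$$2^{-N}e^{N\varepsilon\theta}\le\mathbb Ee^{\theta S}\le e^{(\theta-\lambda/c)(c\varepsilon N+A)}\,e^{\lambda A/c}\,2^N .$$
Take logarithms, divide by $N$ and let $N\to\infty$. The result is
$$c\ge1+(1-\varepsilon)\Big(1-\frac{\log4}{\varepsilon\lambda}\Big).$$
Letting $p\to0$ and then $\varepsilon\to0$ gives $c\ge2$.

*Part 2.* Take $m$ labels, no features and a unit loss for a wrong label. In scenario $j\in\{1,\dots,m\}$, the label is $j$ with probability $1-p\ge1/2$. Otherwise it is uniform over the remaining labels. Duplicate a scenario if $J>m$.

Fix the mandate's seed, and consider the decisions it takes when every observed loss is one. Some label is chosen at most $N/m$ times. Hence there is a label $j$ for which this happens with probability at least $1/m$ over the seed.

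In scenario $j$, choosing $j$ causes a loss with probability $p$. Any other choice causes a loss with probability at least $1/2$. Thus
$$\mathbb P^j(S=N)\ge m^{-1}p^{N/m}2^{-N}.$$
Comparison with always choosing $j$ gives $\mathbb E^je^{(\lambda/c)S}\le e^{\lambda A/c}2^N$, as in part 1. Combining these bounds and letting $N\to\infty$ yields $\lambda/c-\lambda/m\le\log4$. Letting $p\to0$ gives $c\ge m$. ∎

### EC.2.7. Proof of Theorem 5

Given budgets $v_k$, let $\pi_k$ be a deterministic policy that minimizes $\mathbb P(S^\pi>v_k)$. One exists because there are finitely many deterministic policies and randomization only averages them. The audits allow the mandate to simulate every $\pi_k$ on the actual cases.

*Part 1.* Take $v_k=2^k-1$ for $k\ge0$. In each period, follow $\pi_k$ for the least $k$ whose simulated loss so far is at most $v_k$. The total loss incurred while following $\pi_k$ is at most $v_k+1=2^k$.

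If $S^{\pi_k}\le v_k$, no larger index is used, so $S\le2^{k+1}-1$. Lemma EC.3 gives $S\le_{\rm st}2^{K+1}-1$, where $K=\min\{k:S^\pi\le v_k\}$. If $K\ge1$, then $S^\pi>2^{K-1}-1$. In every case $2^{K+1}-1\le4S^\pi+3$.

*Part 2.* Take $v_k=k$. Run the voting mandate on the experts $\pi_k$ with weights $(1-e^{-\eta^2})e^{-\eta^2k}$. If $S^{\pi_k}\le k$, Lemma EC.2 gives
$$S\le m(1+\eta)^2k+\frac{2m}\eta\log\frac2{\eta^2}.$$
Apply Lemma EC.3 with $K=\lceil S^\pi\rceil\le S^\pi+1$.

*Part 3.* The case $m=2$ follows from part 2 and Theorem 4. It remains to rule out each $c\in[1,4)$ for all sufficiently large $m$, whatever the value of $A$.

Choose an integer $T\ge\max\{A,1\}$, and let $N=mT$. An outcome is a sequence $\omega\in\{0,1,\dots,m\}^N$. In period $t$, decision $\omega_t$ costs one and all others cost zero. The value $\omega_t=0$ means that no decision causes a loss.

Let $k(\omega)$ be the largest decision $d$ that appears more than $dT$ times in $\omega$, or zero if there is none. Then $k(\omega)<m$. Give $\omega$ probability proportional to $\delta^{k(\omega)}$, where $\delta=[N(m+1)^Nm^N]^{-1}$.

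Suppose a mandate is $(c,A)$-universal. Define $d_t$ successively as its most likely decision, given that its earlier decisions and the earlier outcomes were both $d_1,\dots,d_{t-1}$. Let $\omega^t=(d_1,\dots,d_t,0,\dots,0)$ and $k_t=k(\omega^t)$. Then
$$\mathbb P(S\ge t)\ge m^{-N}\mathbb P(\omega^t).$$
Choose $\beta$ so that $1-\beta$ equals the right side. Then $\mathrm{CVaR}_\beta(S)\ge t$.

The constant decision $k_t+1$ loses at most $(k_t+1)T$ unless $k(\omega)>k_t$. That event has probability at most $(m+1)^N\delta\,\mathbb P(\omega^t)=(1-\beta)/N$. The minimization form of CVaR gives $\mathrm{OPT}_\beta\le(k_t+1)T+1$. Universality now implies
$$t\le T(ck_t+9),\qquad 0\le t\le N.\tag{EC.9}$$

Let $0=u_0<u_1<\dots<u_n$ be the successive values of $k_t$, and put $s_i=u_1+\dots+u_i$. The value $u_{i+1}$ is first reached after more than $Ts_{i+1}$ periods. Applying (EC.9) one period earlier, and also at $t=N$, gives
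$$s_{i+1}\le cu_i+9\quad(i<n),\qquad m\le cu_n+9.$$
Since $u_{i+1}\le cu_i+9$, the number $n$ tends to infinity with $m$, uniformly in $A$.

Fix $c'\in(c,4)$. As $u_i\ge i$, there is $i_0\ge2$, depending only on $c$ and $c'$, such that $s_{i+1}\le c'(s_i-s_{i-1})$ for $i_0\le i<n$. For these $i$, the ratios $q_i=s_i/s_{i-1}>1$ satisfy
$$q_{i+1}\le c'\Big(1-\frac1{q_i}\Big)\le\min\Big\{c',\ \frac{c'}4q_i\Big\}.$$
They must fall below one within a bounded number of steps. This is a contradiction when $m$ is large. ∎

### EC.2.8. Proof of Proposition 2

Let $v_k=2^{k+1}-2$, and let $\pi_k$ minimize $\mathbb P(S^\pi>v_k)$ over $N$ periods from the initial state. For $k=0,1,\dots$, run $\pi_k$ from a fresh start. If its own loss exceeds $v_k$, retrain and move to the next index. Stop when the term ends.

Run $k$, including the retraining that follows it, costs at most $v_k+2=2^{k+1}$. Given that it starts, it is distributed as an initial segment of an $N$-period run of $\pi_k$. Since losses are nonnegative, it exceeds its budget with probability at most $\mathbb P(S^{\pi_k}>v_k)$. Therefore
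$$\mathbb P(S>2^{k+2}-2)\le\mathbb P(S^\pi>v_k)$$
for every $\pi$. Lemma EC.3 gives $S\le_{\rm st}2^{K+2}-2$, where $K=\min\{k:S^\pi\le v_k\}$. If $K\ge1$, then $S^\pi>2^K-2$. In every case $2^{K+2}-2\le4S^\pi+6$. ∎
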